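# Contiguous Monotone Moldable Job Scheduling on Unrelated Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study makespan minimization for monotone moldable jobs on arbitrarily many unrelated clusters. Every job receives consecutive machines of one cluster, and its processing times may differ arbitrarily between clusters. The model contains both CPU/GPU scheduling and $R\|C_{\max}$. We give a polynomial-time $\frac52$-approximation for all instances. The ratio improves to $2$ if, on all but a constant number of clusters, no job benefits from more than $\max\{2,m_i/2\}$ of the cluster's $m_i$ machines. Under this restriction, $2$ is the exact approximation threshold unless $\mathrm P=\mathrm{NP}$. Both ratios hold against the non-contiguous optimum. Without work monotony, we show that every ratio below $\frac52$ is NP-hard. For an additional $\varepsilon$ in the ratio, the running time becomes nearly linear in the number of job–cluster pairs; for ratio $2+\varepsilon$ this needs the restriction on every cluster.

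**Keywords.** Scheduling, Moldable Jobs, Unrelated Machines, Approximation Threshold.

## 1 Introduction

An instance consists of $n$ jobs and $K$ clusters, where cluster $i$ is a row of $m_i$ identical machines. On $\alpha\in[m_i]$ machines of cluster $i$, job $j$ takes time $t_{ij}(\alpha)\in\mathbb Q_{>0}$ and has work $w_{ij}(\alpha):=\alpha\,t_{ij}(\alpha)$. The jobs are *monotone*: each $t_{ij}$ is non-increasing and each $w_{ij}$ is non-decreasing. We assume no relation between different clusters. Unless stated otherwise, the input lists all processing times.

A schedule gives each job a cluster, a set of machines in that cluster and a starting time. Jobs are not interrupted, and a machine runs one job at a time. The schedule is *contiguous* if every job uses consecutive machines. We write $\mathrm{OPT}$ for the smallest makespan of any schedule, contiguous or not. Our algorithms always return contiguous schedules.

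For one cluster, Mounié, Rapine and Trystram [MRT07] gave a fast $(\frac32+\varepsilon)$-approximation. Jansen and Ohnesorge [JO26] improved the ratio, and Edler, Jansen and Ohnesorge [EJO26] showed that their algorithm achieves $1.4353+\varepsilon$. A much slower algorithm comes within $\frac54+\varepsilon$ of the contiguous optimum [JR19a].

The CPU/GPU problem adds a second cluster on which all jobs are sequential [BHK+17, GJOT24]. The ratio $1.4353+\varepsilon$ extends to this problem [EJO26]. The extension solves a knapsack problem whose dimension grows with each device type, so it does not scale to many types. Chen [Che26] treats many types together with precedence constraints, with a ratio that grows with their number.

If all $m_i$ equal $1$, the problem is $R\|C_{\max}$. Lenstra, Shmoys and Tardos [LST90] gave a $2$-approximation and showed that ratios below $\frac32$ are NP-hard. For rigid jobs on identical clusters the best possible ratio is $2$ [Zhu06, JR19b], and faster algorithms are studied in [BDT+15, EJOP26]. Fotakis, Matuschke and Papadigenopoulos [FMP19] consider a different heterogeneous model, in which a job may combine arbitrary machines and its time depends on their total speed.

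For unrelated clusters, known tools give ratio $3$, even without monotony. Guess the makespan $d$, and on each cluster take the allotment of least work among those with time at most $d$. The rounding of Shmoys and Tardos [ST93] gives each cluster work at most $m_id$ plus one *extra job*. Steinberg's theorem [Ste97] packs the former into time $2d$, and the extra job runs afterwards. We know of no better previous bound.

| Platform | Jobs | Ratio | NP-hard below | Source |
|---|---|---|---|---|
| CPU/GPU | monotone | $1.4353+\varepsilon$ | – | [EJO26] |
| Unrelated machines | sequential | $2$ | $3/2$ | [LST90] |
| Unrelated clusters | arbitrary | $3$ | $\mathbf{5/2}$ | [ST93, Ste97], **Theorem 4** |
| Unrelated clusters | monotone | $\mathbf{5/2}$ | $\mathbf 2$ | **Theorems 1, 3** |
| Unrelated clusters, all but $O(1)$ capped | monotone | $\mathbf 2$ | $\mathbf 2$ | **Theorems 2, 3** |

*Table 1: Heterogeneous platforms. Bold entries are proved here.*

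The critical case in [JO26, EJO26] is a single job that must be compressed to fit on top of the other jobs. Our starting point is that the extra job poses the same kind of problem on every cluster.

**Theorem 1.** *For monotone jobs on unrelated clusters, a contiguous schedule with makespan at most $\frac52\mathrm{OPT}$ can be computed in polynomial time.*

Let $b_i:=\max\{2,\lfloor m_i/2\rfloor\}$. We call cluster $i$ *capped* if no job gets faster on it when given more than $b_i$ machines. Single machines, dual-core nodes and pools that run jobs sequentially are all capped. A similar limit on job sizes is studied for identical clusters in [BDT+15].

**Theorem 2.** *Let $s$ be a constant. If the jobs are monotone and all but $s$ clusters are capped, a contiguous schedule with makespan at most $2\,\mathrm{OPT}$ can be computed in polynomial time.*

On an arbitrary monotone instance, we can replace $t_{ij}(\alpha)$ by $t_{ij}(\min\{\alpha,b_i\})$. Theorem 2 then comes within a factor $2$ of the best schedule that respects the caps.

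Theorem 2 contains the guarantee of [LST90]. For $R\|C_{\max}$ it is a long-standing question whether that guarantee is optimal. For moldable jobs, a short reduction shows that it is.

**Theorem 3.** *For every $m\ge2$, approximating the makespan within a factor below $2$ is NP-hard. This holds with or without contiguity, even if all clusters have $m$ machines, all jobs are monotone, and no job benefits from more than two machines.*

**Theorem 4.** *If the work functions need not be non-decreasing, approximating the makespan within a factor below $\frac52$ is NP-hard, with or without contiguity.*

For unrestricted monotone instances we do not close the gap between $2$ and $\frac52$. On a single cluster and on the CPU/GPU platform, the ratios of [EJO26] remain better than ours.

**Organization of the Paper.** Section 2 proves Theorem 1, and Section 3 proves Theorems 2 and 3. Section 4 adds costs and reduces the running time. Appendix A proves Theorem 4. Appendix B shows that our relaxation cannot give a ratio below $\frac73$ in general.

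### 1.1 Preliminaries

Let $d$ be a makespan guess. Following [MRT07], let $\gamma_{ij}(d)$ be the least $\alpha$ with $t_{ij}(\alpha)\le d$. The pair $(i,j)$ is *admissible* if such an $\alpha$ exists. We use the following relaxation over the admissible pairs:

$$\mathrm{LP}(d):\qquad \sum_i x_{ij}=1\quad\forall j,\qquad \sum_j w_{ij}(\gamma_{ij}(d))\,x_{ij}\le m_id\quad\forall i,\qquad x\ge0.$$

By work monotony, every schedule with makespan at most $d$ gives an integral solution. When $d$ is fixed, we scale time so that $d=1$ and call $a_{ij}:=w_{ij}(\gamma_{ij}(1))$ the *area* of $j$ on cluster $i$.

**Lemma 5** ([ST93]). *Let $x\geq 0$ satisfy $\sum_i x_{ij}=1$ for all $j$. In polynomial time one can assign each job $j$ to a cluster $i$ with $x_{ij}>0$ so that, apart from at most one extra job, cluster $i$ receives area at most $\sum_j a_{ij}x_{ij}$. For any given linear cost, the assignment can be chosen to cost no more than $x$.*

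*Proof.* For each cluster, pour the amounts $x_{ij}$ into consecutive buckets of size one, in order of non-increasing area. This is a fractional matching of all jobs into buckets. By integrality of the bipartite matching polytope, its support contains an integral matching of all jobs with no greater cost. The job in the first bucket is the extra job. A job in a later bucket has area at most the weighted average of the preceding bucket, which is full. Summing over the buckets gives the bound. ∎

**Algorithm 1.**

1. Find a guess $d\le\mathrm{OPT}$ and a solution $x$ of $\mathrm{LP}(d)$.
2. Round $x$ with Lemma 5. Each cluster receives an extra job $j^*$ and a set $S$ of area at most $m_i$.
3. Schedule each cluster with Lemma 7 or Lemma 10.

The main work lies in Step 3. There we consider one cluster, omit the index $i$, and write $a(S)$ for the total area of $S$.

**Lemma 6.** *A job of area $a$ has $\gamma(1)=\lceil a\rceil$. On $\alpha\le\lceil a\rceil$ machines it takes time at most $a/\alpha$.*

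*Proof.* Let $\gamma=\gamma(1)$. Since $t(\gamma)\le1$, we have $a\le\gamma$. If $\gamma\ge2$, then $a\ge(\gamma-1)\,t(\gamma-1)>\gamma-1$. The second statement is work monotony. ∎

We may therefore treat a job as a rectangle of width $\alpha\le\lceil a\rceil$ and height $a/\alpha$. We reserve the whole rectangle even if the job finishes early. The *canonical shape* has width $\lceil a\rceil$ and height at most $1$. The *load* of a machine is its total reserved time.

A schedule in $[0,\lambda]$ is *tidy* if the reserved time on each machine consists of an interval starting at $0$ and an interval ending at $\lambda$. Either interval may be empty. A job of area $a\le1$ can then be added on any machine of load at most $\lambda-a$, and the schedule stays tidy. As in [MRT07], we use this to add small jobs last.

## 2 A 5/2-Approximation for Unrelated Clusters

It is tempting to run the extra job for one time unit and the other jobs in time $\frac32$. This fails, for example, for $m+1$ sequential jobs of length slightly above $\frac34$. We show that every failure forces many jobs of large height. These jobs fill a shelf of height $1$ well, so the extra job can move into the shelf of height $\frac32$.

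**Lemma 7.** *Consider a cluster with $m$ machines, an admissible job $j^*$ and a set $S$ of admissible jobs with $a(S)\le m$. Then $S\cup\{j^*\}$ has a contiguous schedule with makespan at most $\frac52$.*

*Proof.* We will reserve area exactly $m$ for $j^*$, so the total reserved area is at most $2m$. Some machine therefore always has load at most $2$. Hence jobs of area at most $\frac12$ can be added to any tidy schedule in $[0,\frac52]$, and we assume that $S$ contains none.

Unless we specify a number of machines, the width and height of a job refer to its canonical shape. All heights now exceed $\frac12$. A job of $S$ is *low* if its height is at most $\frac34$, and *high* otherwise. Low jobs have width $1$, $2$ or $3$, and their areas lie in
$$(\tfrac12,\tfrac34],\qquad(1,\tfrac32],\qquad(2,\tfrac94],$$
respectively. A high job is *narrow* if its width is at most $2$, and *wide* otherwise. Let $H$ be the total width of the high jobs and $N$ the total width of the narrow high jobs.

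We use the following *standard blocks*, each of height at most $\frac32$.

- A narrow high job keeps its canonical shape. Its machines have load above $\frac34$.
- A wide high job of area $a$ uses $\lceil 2a/3\rceil$ machines. Since $a>2$, this number is less than $a$, so the load is above $1$.
- Low jobs of width $1$ are stacked in pairs on one machine, and low jobs of width $3$ in pairs on three machines. A low job of width $2$ runs alone on one machine. We call all these machines *doubled*. The load of a doubled machine is a sum of two canonical heights and is above $1$.
- An unpaired low job of width $1$ gets one machine, with load above $\frac12$. An unpaired low job of width $3$ gets two machines, with load above $1$.

**First schedule.** We try to fit $S$ into the interval $[0,\frac32]$. Start the narrow high jobs at time $0$ on machines $1,\dots,N$, sorted so that the loads satisfy $h_1\le\dots\le h_N$.

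Next, hang low jobs in canonical shape above them, ending at time $\frac32$. Place these side by side from machine $1$, leaving no machine out. Continue as long as some remaining low job fits at the next position without overlap and without passing machine $N$. Put all remaining jobs of $S$ into standard blocks on further machines, starting at time $0$.

Let $M$ be the number of machines used. If $M\le m$, reserve $[\frac32,\frac52]$ on all $m$ machines for $j^*$. This schedule is tidy, and we are done.

**Claim 8.** *If $M>m$, then $N\ge4$ and $H\ge\frac23m$. Moreover, every wide high job has width at most $N+1$.*

*Proof of Claim.* Define the *deficit* of a used machine as $1$ minus its load. The total deficit is $M-a(S)\ge1$.

Let machines $1,\dots,p$ carry the hanging jobs, and let $u:=N-p$. Let $e\in\{0,1\}$ count the unpaired low jobs of width $1$. A positive deficit occurs only on machines $p+1,\dots,N$, where it is below $\frac14$, and on the machine of that unpaired job, where it is below $\frac12$. Hence $u\ge3$.

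Put $\delta:=1-h_{p+3}\in[0,\frac14)$. A low job that was not hung has width at most $3$ and did not fit at machine $p+1$. Its height therefore exceeds $\frac32-h_{p+3}=\frac12+\delta$. This gives the following bounds on the deficits:

- less than $\frac14$ on each of machines $p+1$ and $p+2$;
- at most $\delta$ on each of machines $p+3,\dots,N$;
- less than $-2\delta$ on each doubled machine;
- less than $\frac12-\delta$ for the unpaired job of width $1$.

With $L$ doubled machines, we obtain
$$1<\tfrac12+(u-2)\delta-2\delta L+e(\tfrac12-\delta),$$
that is,
$$\delta\,(u-2-2L-e)>\frac{1-e}{2}.$$
For $e=1$ this gives $u\ge2L+4$. For $e=0$ it gives $u\ge 2L+5$, because $\delta<\frac14$. In both cases $H\ge N\ge2L+4\ge 4$.

The high jobs use at most $H$ machines, and the unpaired low jobs use at most three. Thus $m+1\le M\le H+L+3$. It follows that
$$H\ge2L+4\ge2(m-2-H)+4=2m-2H,$$
so $H\ge\frac23m$.

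Finally, consider a wide high job of area $a$ and width $c$. If $c=3$, then $c\le N+1$ already holds. Let $c\ge4$. The machines of this job have total deficit $\lceil2a/3\rceil-a<1-\frac a3<\frac{4-c}3$. Therefore
$$1<\frac N4+\frac12+\frac{4-c}3,$$
which gives $N>2+\frac43(c-4)\ge c-2$. Hence $c\le N+1$. ∎

**Second schedule.** Assume $M>m$, and let $k:=\lceil\frac23m\rceil$ and $q:=m-k=\lfloor m/3\rfloor$. By Claim 8, $H\ge k$. Since $N\ge4$, we also have $m\ge a(S)>3$, and so $q\ge1$.

We use a bottom shelf $[0,1]$ and a top shelf $[1,\frac52]$. Jobs in the bottom shelf start at $0$, and blocks in the top shelf end at $\frac52$, so the schedule will be tidy.

For $j^*$, reserve a rectangle of height $m/k\le\frac32$ on machines $1,\dots,k$ of the top shelf. By Lemma 6, $j^*$ fits into it. The last $q$ machines of the top shelf remain free.

**Case 1 ($H\ge m$):** Fill the bottom shelf from the left with wide high jobs in canonical shape, as long as one fits. Then add narrow high jobs until all $m$ machines are occupied.

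There are enough narrow jobs for this. If all wide jobs were placed, this follows from $H\ge m$. Otherwise the remaining gap is smaller than the width of some wide job, so it is at most $N$ by Claim 8.

The last narrow job may have width $2$ when only machine $m$ is left. In that case we run it alone on machine $m$, from time $0$ and across both shelves. We charge half of its area, which is more than $\frac34$, to each shelf.

The bottom shelf now holds area more than $\frac34m$, so less than $\frac14m$ is left for the top shelf. Put the remaining jobs into standard blocks. Let $M'$ be the number of top-shelf machines needed for $S$, counting machine $m$ if a job crosses both shelves there. Each of these machines carries area more than $\frac34$, except for at most one, which carries more than $\frac12$. Hence
$$\tfrac34M'-\tfrac14<\tfrac14m.$$
This gives $3M'\le m$, so $M'\le q$ and the blocks fit.

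**Case 2 ($k\le H<m$):** Put all high jobs into the bottom shelf in canonical shape, starting from the left. This leaves $f:=m-H$ machines.

Give low jobs of width $1$, $2$ and $3$ the weights $1$, $2$ and $4$, respectively. The area of a low job exceeds half its weight. The total weight $\Omega$ therefore satisfies $\frac34H+\frac12\Omega<m$. Using $H\ge k$ and $3k\le2m+2$, we get
$$\Omega<f+m-\frac H2\le f+m-\frac k2\le f+2q+1.$$
Thus $\Omega\le f+2q$.

Add low jobs to the bottom shelf in canonical shape as long as one fits. If no job remains, we are done. Otherwise a gap of $g\le2$ machines remains at the right end. The weight of a job is at least its width, so the remaining jobs have weight $\Omega'\le2q+g$. In standard blocks, low jobs of total weight $\Omega'$ need at most $\lceil\Omega'/2\rceil$ machines.

- If $g=0$, the remaining jobs fit on the $q$ free machines of the top shelf.
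- If $g=1$, no remaining job has width $1$. Then $\Omega'$ is even, so $\Omega'\le2q$ and they fit as well.
- If $g=2$, every remaining job has width $3$. Run one of them alone on machine $m$ from time $0$; it takes time at most $\frac94$. The others have weight at most $2q-2$ and fit on the other $q-1$ free machines.

This proves the lemma. ∎

*Proof of Theorem 1.* It remains to implement Step 1. For each processing time $\tau$ in the input, consider the pairs that are admissible for $\tau$. Minimize $d$ over the variables $d$ and $x\geq 0$, subject to
$$d\ge\tau,\qquad\sum_i x_{ij}=1\quad\forall j,\qquad\sum_j w_{ij}(\gamma_{ij}(\tau))\,x_{ij}\le m_id\quad\forall i.\tag{1}$$

If $\tau$ is the largest input time not exceeding $\mathrm{OPT}$, then $\gamma_{ij}(\tau)=\gamma_{ij}(\mathrm{OPT})$ for all pairs. The best of these programs therefore has value $d\le\mathrm{OPT}$. Its solution is feasible for $\mathrm{LP}(d)$, because $\gamma_{ij}(d)\le\gamma_{ij}(\tau)$. Lemmas 5 and 7 now give makespan at most $\frac52d$. ∎

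## 3 A Tight Ratio for Capped Clusters

On a capped cluster, the extra job can run for two time units on about a quarter of the machines. The other jobs must then fill two thirds of the remaining space, and no machine can be lost to rounding. We therefore need a packing lemma with the right additive constant.

**Lemma 9.** *Let $q\ge1$ and $a(S)\le\frac{4q+2}3$. If $q=2$, assume also that $a(S)\le3$. Then $S$ has a contiguous schedule on $q$ machines with makespan at most $2$.*

The bound $\frac{4q+2}{3}$ is best possible, as shown by $2q+1$ sequential jobs of length slightly above $\frac23$.

*Proof.* Suppose a job of area $a\le\frac23$ cannot be added to a tidy schedule of some other jobs of $S$. Then all $q$ loads exceed $2-a$, so
$$a(S)>q(2-a)+a\ge\frac{4q+2}3,$$
a contradiction. We may thus assume that all areas exceed $\frac23$.

We place tidy blocks of height at most $2$ side by side. In this proof, the *deficit* of a block is $\frac43$ times its number of machines, minus its area. It suffices to make the total deficit less than $\frac23$. The number $M$ of machines used then satisfies $\frac43M<a(S)+\frac23\le\frac43(q+1)$, so $M\le q$.

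A job has type A, B or C if its area lies in $(\frac23,1]$, $(1,\frac43]$ or $(2,3]$, respectively. Form as many of the following *regular blocks* as possible.

| Jobs | Machines | Deficit |
|---|---|---|
| two of type A, stacked | $1$ | $<0$ |
| three of type B, stacked | $2$ | $<-\frac13$ |
| two of type C, stacked | $3$ | $<0$ |
| one with $a\in(\frac43,2]$ | $1$ | $<0$ |
| one with $a\in(4,\frac{13}3)$ | $3$ | $<0$ |
| one with $a\in(3,4]$ or $a\ge\frac{13}3$ | $\lceil a/2\rceil$ | $\le-\frac13$ |

For the last row, the deficit is $\frac83-a$ if $a\le4$ and $4-a$ if $4<a\le6$. If $r=\lceil a/2\rceil\ge4$, it is less than $\frac43r-2(r-1)\le-\frac23$.

At most one A-job, two B-jobs and one C-job are left. We identify these jobs with their areas, and call the A-job $x$ and the C-job $y$.

**Case 1 ($y$ does not exist, or $y>\frac83$, or a B-job is left):** If $y>\frac83$, put it on two machines. If $y\le\frac83$, stack it with a B-job on two machines. Both blocks have height at most $2$ and negative deficit. Only A- and B-jobs remain.

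- If $x$ does not exist, give each B-job its own machine. Each has deficit below $\frac13$.
- If only $x$ remains, give it its own machine. Its deficit is below $\frac23$.
- If $x$ and one B-job remain, stack them on one machine if their total area is at most $2$. The deficit is then negative. Otherwise use two machines, with total deficit below $\frac83-2=\frac23$.
- If $x$ and two B-jobs remain, put one B-job on two machines and each of the other two jobs on top of one of these machines. The height is at most $\frac23+\frac43=2$, and the deficit is negative.

In each situation the total deficit is below $\frac23$.

**Case 2 ($y\le\frac83$ and no B-job is left):** Put $y$ on two machines, with deficit below $\frac23$. We are done if $x$ does not exist or fits on top of $y$.

Otherwise $x+\frac y2>2$, and so $x+y>3$. Give $x$ its own machine. The three machines of $x$ and $y$ have total deficit below $1$.

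If there is no regular block, these three machines are all we need. They are available, since $a(S)>3$ implies $q\ge3$. If some regular block has deficit at most $-\frac13$, the total deficit is below $\frac23$. In all other situations we take any regular block and combine it with $x$ and $y$ so as to save one machine. This lowers the total deficit by $\frac43$. There are three possibilities.

- *The block uses one machine.* Its jobs have total canonical width $2$. Together with $x$, they form a row of width $3$ and height at most $1$. The canonical shape of $y$ is a second such row. One row starts at $0$ and the other ends at $2$, so we use three machines instead of four.
- *The block is one job with $a\in(4,\frac{13}3)$.* Its canonical shape is a row of width $5$. The canonical shapes of $y$ and $x$ form a second row. We use five machines instead of six.
- *The block consists of two C-jobs $y'$ and $y''$.* Its deficit exceeds $-\frac13$, so $y',y''<\frac73$. Start $y'$ on machines $1,2$ and $y$ on machines $3,4,5$ at time $0$. Let $y''$ on machines $1,2,3$ and $x$ on machine $5$ end at time $2$. Machines $1$ and $2$ have load below $\frac76+\frac79<2$. Each other machine carries at most two rectangles, each of height at most $1$. Again we use five machines instead of six. ∎

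**Lemma 10.** *Consider a cluster with $m$ machines, an admissible job $j^*$ with $\gamma_{j^*}(1)\le\max\{2,\lfloor m/2\rfloor\}$, and a set $S$ of admissible jobs with $a(S)\le m$. Then $S\cup\{j^*\}$ has a contiguous schedule with makespan at most $2$.*

*Proof.* For $m=1$ the total area is at most $2$. For $m\ge2$, run $j^*$ on $\lceil\gamma_{j^*}(1)/2\rceil\le\frac{m+2}4$ machines, which takes time at most $2$. The remaining $q\ge\frac{3m-2}4$ machines satisfy $\frac{4q+2}3\ge m\ge a(S)$. If $q=2$, then $m\le3$ and hence $a(S)\le3$. Now apply Lemma 9. ∎

*Proof of Theorem 2.* On a capped cluster, every admissible job has $\gamma_{ij}(d)\le b_i$. For $s=0$, we can therefore use Lemma 10 in place of Lemma 7 in the proof of Theorem 1.

For general $s$, note that Lemma 10 restricts only the extra job. Scale so that $\mathrm{OPT}=1$. A job with $\gamma_{ij}(1)>b_i$ has area more than $b_i$ by Lemma 6. Since $3b_i\ge m_i$, an optimal schedule puts at most two such jobs on cluster $i$.

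Enumerate these jobs for the $s$ exceptional clusters, which gives $(n+1)^{O(s)}$ choices. In program (1), fix the chosen assignments and forbid every other pair with $\gamma_{ij}(\tau)>b_i$. The best program still has value $d\le\mathrm{OPT}$.

Apply Lemma 5 only to the jobs that were not fixed, and add the fixed jobs to the sets $S$ of their clusters. Each set $S$ has area at most $m_i$, and each extra job has $\gamma_{ij}(d)\le b_i$. Lemma 10 gives makespan at most $2d$. ∎

*Proof of Theorem 3.* By [LST90], it is NP-complete to decide whether an instance of $R\|C_{\max}$ with positive integer processing times $p_{ij}$ has makespan at most $2$. Replace each machine by a cluster with $m$ machines, and set
$$t_{ij}(\alpha):=\begin{cases}1&\text{if }p_{ij}\le2\text{ and }\alpha\ge p_{ij},\\2&\text{otherwise.}\end{cases}$$
For each cluster, add $m-2$ private jobs. On any number of machines, they take time $1$ on that cluster and time $2$ elsewhere. All jobs are monotone, and none benefits from more than two machines.

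An assignment with loads at most $2$ gives a contiguous schedule with makespan $1$: job $j$ uses $p_{ij}$ machines, and each private job uses one.

Conversely, in a schedule with makespan below $2$, every job takes time $1$ and no machine runs two jobs. The private jobs occupy at least $m-2$ machines of their cluster. Any other job on cluster $i$ occupies at least $p_{ij}$ machines. The corresponding assignment therefore has loads at most $2$. ∎

## 4 Extension to Costs and Near-Linear Running Time

Our schedules never give a job more than $\gamma_{ij}(d)$ machines. This lets us control a second objective, such as energy. Suppose that running job $j$ on $\alpha$ machines of cluster $i$ costs $c_{ij}(\alpha)\ge0$, where $c_{ij}$ is non-decreasing.

**Theorem 11.** *Let the jobs be monotone. Given $d$ and $C$ such that some schedule has makespan at most $d$ and cost at most $C$, one can compute in polynomial time a contiguous schedule with cost at most $C$ and makespan at most $\frac52d$. If all clusters are capped, the makespan is at most $2d$.*

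*Proof.* Add the constraint $\sum_{i,j}c_{ij}(\gamma_{ij}(d))\,x_{ij}\le C$ to $\mathrm{LP}(d)$. The assumed schedule satisfies it, and Lemma 5 preserves it. Lemmas 7 and 10 use at most $\gamma_{ij}(d)$ machines for job $j$, so they do not increase its cost. ∎

Now suppose that the processing times are given by an oracle. We count arithmetic operations and oracle calls. The notation $\tilde O$ hides logarithmic factors in $n$, $K$, $\max_i m_i$ and $1/\varepsilon$.

**Theorem 12.** *Let $0<\varepsilon\le1$. For monotone jobs, a contiguous schedule with makespan at most $(\frac52+\varepsilon)\mathrm{OPT}$ can be computed in time $\tilde O(nK/\varepsilon^2)$. If all clusters are capped, the ratio is $2+\varepsilon$.*

*Proof.* For a guess $d$, compute all $\gamma_{ij}(d)$ by binary search. Relax the assignment equations to $\sum_i x_{ij}\ge1$. This gives a mixed packing and covering program with $O(nK)$ nonzero entries.

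In time $\tilde O(nK/\varepsilon^2)$, Young's algorithm [You14] either correctly reports infeasibility or returns a solution that satisfies the covering constraints and violates the packing constraints by a factor of at most $1+\varepsilon$. In the first case $d<\mathrm{OPT}$. In the second case, scaling each job's variables to sum to one gives a solution of $\mathrm{LP}((1+\varepsilon)d)$.

The bucket graph in Lemma 5 has $O(nK)$ edges. A fractional flow can be rounded to an integral flow in time nearly linear in the number of edges [KP15].

The constructions in Lemmas 7 and 10 need only sorting and priority queues. For the hanging step, it suffices to test the lowest remaining job of each of the three widths. For the small jobs, we store intervals of machines with equal reservations in a heap. There are $O(n+K)$ such intervals in total.

Finally, $D:=\max_j\min_i t_{ij}(m_i)$ satisfies $D\le\mathrm{OPT}\le nD$. Binary search over the values $D(1+\varepsilon)^r$ finds a successful guess $d\le(1+\varepsilon)\mathrm{OPT}$. Rescaling $\varepsilon$ completes the proof. ∎

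## 5 Conclusion

For monotone moldable jobs, the approximation threshold on unrelated clusters is exactly $2$ when all but a constant number of clusters are capped. Without that restriction, it lies between $2$ and $\frac52$. Without work monotony, it lies between $\frac52$ and $3$. The lower bounds assume $\mathrm P\ne\mathrm{NP}$.

The main open question is whether ratio $2$ is possible for all monotone instances. By Appendix B, this would require a stronger lower bound than $\mathrm{LP}(d)$. A first step would be to decide whether Lemma 7 holds with $\frac73$ in place of $\frac52$.

## A Hardness Without Monotony

We combine two known gap results.

1. There are constants $B,\eta>0$ for which the following is NP-hard [Pet94]. The input is a three-dimensional matching instance on sets $X,Y,Z$ of size $r$ with at most $Br$ triples. The task is to distinguish instances with a perfect matching from those in which every matching has at most $(1-\eta)r$ triples. We may assume that every element lies in a triple.
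2. For every $\delta>0$, the following is NP-hard [DGKR05]. Given a hypergraph on $V$ vertices, distinguish the case that some vertex cover has size at most $\delta V$ from the case that every vertex cover has size at least $(1-\delta)V$. Vertex weights in the construction of [DGKR05] are removed by duplicating vertices.

*Proof of Theorem 4.* Fix $\delta<\eta/(16B)$ and apply both reductions to the same SAT formula. By taking disjoint copies, we may assume that the number of triples equals $V$. Identify triples with vertices in any way.

Create one cluster per triple and $\lfloor\delta V\rfloor$ *spare* clusters. Each has $m$ machines, where $m$ exceeds the number of hyperedges. Every option not listed below takes time $3$.

- Each element of $Y\cup Z$ gives an *element job*. It takes time $\frac12$ on all $m$ machines of a triple containing the element, or of a spare cluster.
- Each $x\in X$ lying in $\deg(x)$ triples gives $\deg(x)-1$ *dummy jobs*. They take time $1$ on all $m$ machines of a triple containing $x$, or of a spare cluster.
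- Each hyperedge gives a *thin job*. It takes time $1$ on any number of machines of a cluster that belongs to the hyperedge.

The element and dummy jobs follow the reduction of [LST90]. We call them *full jobs*.

**Satisfiable formula.** Put the element jobs on the triples of a perfect matching, and one dummy job on every other triple. Move the contents of each cluster in a vertex cover of size at most $\delta V$ to its own spare cluster. Then run the thin jobs side by side on the clusters of the cover. This contiguous schedule has makespan $1$.

**Unsatisfiable formula.** Suppose some schedule has makespan below $\frac52$. The clusters that run a thin job form a vertex cover. On each of them, the full jobs take total time below $\frac32$, and hence at most $1$.

There are at most $2\delta V$ other clusters, including the spare ones. Each runs full jobs of total time at most $2$. Discard these jobs. This removes at most $4\delta V$ dummy jobs and at most $8\delta V$ element jobs.

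There were $V-r$ dummy jobs, so at most $r+4\delta V$ triples now have no dummy job. These triples hold at least $2r-8\delta V$ element jobs, at most two each. Thus at least $r-12\delta V$ of them hold two element jobs. Such triples are pairwise disjoint in $Y$ and in $Z$.

For each $x\in X$, the number of triples containing $x$ that have no dummy job is one more than the number of discarded dummy jobs of $x$. Deleting at most $4\delta V$ of our triples therefore makes them disjoint in $X$ as well. We obtain a matching of size at least
$$r-16\delta V\ge(1-16\delta B)\,r>(1-\eta)r,$$
a contradiction. ∎

## B Worst Case Instance for the Relaxation

**Lemma 13.** *For every $\varepsilon>0$, there is a monotone instance in which $\mathrm{LP}(1)$ is feasible and $\mathrm{OPT}\ge\frac73-\varepsilon$.*

*Proof.* Take $K\geq 2$ clusters with three machines each, and let $\sigma:=1-\frac1K$. Each cluster has four private jobs with times $\frac56\sigma,\frac56\sigma,\frac56\sigma$ and $\frac12\sigma$, independent of the number of machines. On all other clusters these jobs take time $3$. One further job $j^*$ takes time $3/\alpha$ on $\alpha$ machines of any cluster.

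Spreading $j^*$ evenly gives each cluster area $3\sigma+\frac3K=3$. Thus $\mathrm{LP}(1)$ is feasible.

In a schedule with makespan below $3$, all private jobs stay on their clusters and $j^*$ uses at least two machines. Consider the cluster that runs $j^*$.

**Case 1 (two machines):** If one of the three longer private jobs shares a machine with $j^*$, that machine has load at least $\frac32+\frac56\sigma$. Otherwise all three run on the third machine, which has load at least $\frac52\sigma$.

**Case 2 (three machines):** Two of the four private jobs share a machine. Its load is at least $1+\frac56\sigma+\frac12\sigma$.

In both cases the makespan is at least $\frac73\sigma$, which tends to $\frac73$ as $K$ grows. ∎
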